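\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sequential Estimation of Random Network Cascades\\ from Weak Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how quickly the source of a unit-rate susceptible-infected cascade can be located among $n$ candidates, when vertices emit noisy signals of strength $\varepsilon$ (a $\chi^2$ divergence, subject to a third-moment condition). If the spread were predictable, order $\varepsilon^{-1}\log n$ infections would suffice. We show that random spreading changes the exponent. On the $k$-regular tree, for $k\ge3$, large $n$ and small $\varepsilon$, the number of infections needed to locate the source within a large constant distance is of exact order
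\[
\Big(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\Big)^{(1+\sqrt{k-1})/2}\log n ,
\]
and we find the optimal run time up to an additive constant. For vertex-transitive graphs of exponential growth, with a confidence radius of the order of the run time and $\log(1/\varepsilon)=o(\log n)$, we prove general lower and upper bounds. These show that the tree has the strictly largest exponent among such graphs of degree $k$. The bounds match to first order on Cayley graphs with rapid decay, including those of hyperbolic groups. There the run time is $\lambda^{-1}\log\log n+\gamma^{-1}\log(1/\varepsilon)$, where $\lambda$ is the growth rate of a cascade and $\gamma$ is the growth rate of the overlap of two independent cascades.
\end{abstract}

\begin{IEEEkeywords}
Network cascade, sequential estimation, weak signals, first-passage percolation, hypothesis testing
\end{IEEEkeywords}

\section{Introduction}

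The early spread of an epidemic, a rumor or a piece of malware is usually seen only through sparse and unreliable tests. An observer who wants to find its source must let evidence accumulate while the cascade grows. Sridhar and Poor \cite{SP20} formalized this tradeoff for a cascade that advances deterministically. The quality of the monitoring is a central parameter of the tradeoff. How large must an outbreak become before its source can be found, as a function of the strength $\varepsilon$ of one signal?

For a deterministic cascade, the answer comes from counting. Each anomalous signal supplies about $\varepsilon$ units of information, and $\log n$ units are needed to choose among $n$ candidates, so order $\varepsilon^{-1}\log n$ infections suffice. This count uses the fact that each candidate source specifies which signals to add up. A random cascade gives no such guidance. On a tree, most infected vertices lie in regions where the infected fraction is exponentially small.

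In this paper, we determine the cost of this uncertainty for the susceptible-infected (SI) model. On the $k$-regular tree the factor $\varepsilon^{-1}$ becomes $\varepsilon^{-(1+\sqrt{k-1})/2}$, with an explicit logarithmic correction (Theorem~\ref{thm:tree}). For example, with ten contacts per vertex and a small fraction $p$ of the vertices tested in each round, the outbreak must reach about $p^{-2}\log n$ vertices, whereas $p^{-1}\log n$ would suffice for a deterministic cascade.

The exponent is a ratio of two growth rates. Theorem~\ref{thm:lower} gives a lower bound in terms of these rates on every vertex-transitive graph of exponential growth. Theorem~\ref{thm:upper} allows a confidence radius of the order of the run time. It matches the lower bound under a rapid decay condition. Without that condition, it shows that the exponent is at most $(1+\sqrt{1+\lambda})/2$, where $\lambda$ is the growth rate of the cascade.

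\subsection{A model of random cascades with weak signals}

Unless stated otherwise, $G$ is an infinite, connected, vertex-transitive simple graph with vertex set $V$, degree $k\ge3$ and distance $d$. We write $\cN_v(r)$ for the ball of radius $r$ about $v$, and assume that $|\cN_v(r)|$ grows exponentially in $r$. We fix a reference vertex $o$.

Give the edges independent $\mathrm{Exp}(1)$ weights, and let $\tau(x,y)$ be the least weight of a path from $x$ to $y$. The minimizing path is almost surely unique, and we call it the geodesic. The cascade started from a finite set $A$ is
\[
\cC_A(t):=\{x:\tau(u,x)\le t\text{ for some }u\in A\}.
\]
This is the SI Markov process, in which each edge leaving the infected set transmits at rate one.

Under $\Prob_v$ the source is $v$. At each integer time $t\ge0$ we observe a signal $y_x(t)$ from every vertex. Given the cascade, the signals are independent, with law $Q_1$ if $x\in\cC_v(t)$ and law $Q_0$ otherwise. With $\cL:=dQ_1/dQ_0$, we assume
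\begin{equation}\label{eq:signal}
\varepsilon:=\E_{Q_0}(\cL-1)^2\in(0,1],\qquad \E_{Q_0}|\cL-1|^3\le B\varepsilon ,
\end{equation}
where $B$ is fixed. The pair $(Q_0,Q_1)$ is known and may vary with $n$. Condition \eqref{eq:signal} covers small Gaussian mean shifts. It also covers the diagnostic model of \cite{SRP23}, where a vertex is tested with probability $p$ and a test errs with a fixed probability in $(0,1/2)$. In that model $\varepsilon$ is proportional to $p$.

\subsection{Formulation as a sequential estimation problem}

The source lies in a known, arbitrary set $V_n$ of $n$ vertices. A sequential estimator consists of a stopping time $T$ and an output $D(T)$. Given a confidence radius $R$, let
\[
S_v(t):=\{T\le t,\ d(D(T),v)\le R\}.
\]
For $\alpha\in(0,1/2)$, the optimal run time $T^*(V_n,R,\alpha)$ is the least $t$ for which some estimator has $\Prob_v(S_v(t))\ge1-\alpha$ for all $v\in V_n$.

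We use a deadline, and not the expected run time of \cite{SP20}, because giving up at time zero with small probability changes an expectation by a constant factor. Our estimators stop at deterministic times, and our lower bounds control the probability of early success. Our first-order results therefore also hold for the worst-case expected run time subject to failure probability $\alpha$, if $\alpha\to0$ after $n\to\infty$.

\subsection{Related work}

Sridhar and Poor \cite{SP20,SP23} found the run time for deterministic cascades with fixed signal laws, to first order on regular trees and up to constants on lattices. The closest work to ours is that of Sridhar, Routtenberg and Poor \cite{SRP23}, who treat SI cascades with heterogeneous rates on bounded-degree graphs. On regular trees their estimator has error $O(\log\log n)$ and stops before $\mathrm{polylog}(n)$ infections. They leave optimal estimation open. To our knowledge, the dependence of the optimal performance on the signal strength has not been determined for SI cascades with known rates. Source estimation from a noiseless snapshot \cite{SZ11,KL17} and quickest detection of a spreading event \cite{ZVLT20} are related problems.

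Scanning over connected sets, and bounding a likelihood ratio through the overlap of two independent copies, are standard in the detection of hidden paths and clusters \cite{ACHZ08,ACD11,BP13}. Our moment estimate adapts ideas from tree-graph inequalities \cite{AN84} and from upper tails of subgraph counts \cite{JOR04}. Operator norms of two-point matrices were used in percolation by Hutchcroft \cite{Hut19}. The proof of Lemma~\ref{lem:hit} builds on a monotonicity argument of Aldous \cite{Ald16}, and its second part is a concentration inequality of the type in \cite{Tal95}.

\section{Asymptotic behavior of optimal estimators}

We begin with the two growth rates. Define
\[
P_t(x,y):=\Prob(\tau(x,y)\le t),\qquad M(t):=\sum_xP_t(o,x),\qquad \Omega(t):=\sum_xP_t(o,x)^2 .
\]
Thus $M(t)$ is the expected size of a cascade, and $\Omega(t)$ is the expected overlap of two independent cascades from $o$. We write $\|\cdot\|$ for the $\ell^2$ norm and the corresponding operator norm, and $\ip{w}{A}:=\sum_{x\in A}w(x)$.

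The Markov property with a union bound gives the upper bound below. Harris' inequality gives the lower bound:
\begin{equation}\label{eq:mult}
\max_y P_t(x,y)P_s(y,z)\le P_{t+s}(x,z)\le\sum_yP_t(x,y)P_s(y,z).
\end{equation}
By submultiplicativity, the limits
\[
\lambda:=\lim_{t\to\infty}\frac{\log M(t)}{t},\qquad \gamma:=\lim_{t\to\infty}\frac{\log\|P_t\|^2}{t}
\]
exist, and $M(t)\ge e^{\lambda t}$. Both limits are positive, because $|\cN_o(t/2)|/4\le\Omega(t)\le\min\{M(t),\|P_t\|^2\}$. For $g>0$ put
\[
t_g:=\frac{\log\log n}{\lambda}+\frac{\log(1/\varepsilon)}{g}.
\]

We use two elementary counts. First, at most $k^{2m}$ connected sets of size at most $m$ contain a given vertex, as a depth-first traversal shows. Second, the expected number of self-avoiding paths from a given vertex with $r$ edges and weight at most $s$ is at most $(ks)^r/r!\le(eks/r)^r$. With $\kappa:=8k$ and an integer $s\ge1$, this gives
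\begin{equation}\label{eq:long}
\E\,\#\{\text{self-avoiding paths from $o$ with more than $\kappa s$ edges and weight}\le s\}\le e^{-\kappa s}.
\end{equation}

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Suppose $|\cN_o(R)|\le\sqrt n$ and fix $\delta>0$. As $n\to\infty$, uniformly over signal laws satisfying \eqref{eq:signal}, candidate sets and estimators,
\[
\frac1n\sum_{v\in V_n}\Prob_v\big(S_v((1-\delta)t_\gamma)\big)\to0 .
\]
In particular, $T^*(V_n,R,\alpha)\ge(1-o(1))t_\gamma$.
\end{theorem}

The strategy is to condition on the cascade up to a time $t_0$ at which it has fewer than $\log n$ vertices. We then show that about $\gamma^{-1}\log(1/\varepsilon)$ further rounds yield only bounded information for each of those vertices.

Fix integers $t_0,s\ge0$, and let $\cH$ be the history of the cascade up to time $t_0$. Put
\[
\Xi:=\{(x,i):0\le i\le t_0+s,\ x\in\cC_v(i)\},\qquad \Sigma:=\sum_{i=0}^{t_0}|\cC_v(i)| .
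\]
A prime denotes a second copy that is conditionally independent given $\cH$.

\begin{lemma}\label{lem:converse}
Consider any bounded-degree graph whose balls of radius $R$ have at most $\sqrt n$ vertices. Suppose that for each $v\in V_n$ there is an event $\cG_v$, determined by the cascade, such that almost surely
$\E_v[\mathbf 1_{\cG_v}\mathbf 1_{\cG_v'}e^{\varepsilon|\Xi\cap\Xi'|}\mid\cH]\le n^{1/4}$. Then every estimator satisfies
\[
\frac1n\sum_{v\in V_n}\Prob_v(S_v(t_0+s))\le\frac1n\sum_{v\in V_n}\Prob_v(\cG_v^c)+n^{-1/8}.
\]
\end{lemma}

\begin{proof}
Let $\Prob_\infty$ be the law under which all signals are drawn from $Q_0$, and write $S_v=S_v(t_0+s)$. Given $\cH$, the part of the law of the data up to time $t_0+s$ that comes from $\cG_v$ has density $\E_v[\mathbf 1_{\cG_v}\prod_{(x,i)\in\Xi}\cL(y_x(i))\mid\cH]$ with respect to $\Prob_\infty$. Here the expectation is over the cascade only. The second moment of this density is
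\[
\E_v\big[\mathbf 1_{\cG_v}\mathbf 1_{\cG'_v}(1+\varepsilon)^{|\Xi\cap\Xi'|}\mid\cH\big]\le n^{1/4}.
\]
By Cauchy--Schwarz, $\Prob_v(S_v\cap\cG_v)\le n^{1/8}\Prob_\infty(S_v)^{1/2}$. Now average over $v$, using Jensen's inequality and $\sum_v\Prob_\infty(S_v)\le\sqrt n$.
\end{proof}

For a finite nonempty set $A$ and an integer $s\ge1$, let $X_A(s)$ consist of the vertices of $\cC_A(s)$ whose geodesic from $A$ has at most $\kappa s$ edges. By \eqref{eq:long},
\begin{equation}\label{eq:trunc}
\E|\cC_A(s)\setminus X_A(s)|\le|A| .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $X=X_A(s)$, and let $X'$ be an independent copy.
\begin{itemize}
\item[(a)] For every $w:V\to[0,1]$,
\[
\E\ip{w}{X}^2\le\E\ip{w}{X}\,\Big(\E\ip{w}{\cC_A(s)}+\kappa s\sup_z(P_sw)(z)\Big).
\]
\item[(b)] If $\eta\ge0$ and $\eta\kappa s\|P_s\|^2\le1/2$, then $\E e^{\eta|X\cap X'|}\le2^{|A|}$.
\end{itemize}
\end{lemma}

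\begin{proof}
Fix $x_1,\dots,x_j$, and condition on their geodesics from $A$ and on the weights along them. This determines whether all the $x_i$ lie in $X$. If they do, the union $U$ of $A$ and these geodesics has at most $|A|+j\kappa s$ vertices.

The event that the specified paths are geodesics is increasing in the remaining weights. If $x\in\cC_A(s)$, then $x$ is joined to $U$ by a path of weight at most $s$ that uses only the remaining edges, and this is a decreasing event. Harris' inequality therefore bounds the conditional probability that $x\in X$ by the unconditional probability that $x\in\cC_U(s)$, with $U$ regarded as fixed. Taking $j=1$ and using a union bound over $U\setminus A$ proves (a).

For (b), apply the same argument to both copies, and note that $\sum_x(P_s\mathbf 1_U)(x)(P_s\mathbf 1_{U'})(x)\le\|P_s\|^2\sqrt{|U||U'|}$. This gives
\[
\E|X\cap X'|^{j+1}\le\|P_s\|^2(|A|+j\kappa s)\,\E|X\cap X'|^j .
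\]
Summing the exponential series yields the bound $(1-\eta\kappa s\|P_s\|^2)^{-|A|/(\kappa s)}\le2^{|A|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t_0$ and $s$ be the largest nonnegative integers with
\[
(t_0+1)M(t_0)\le\frac{\log n}{\log\log n},\qquad \varepsilon\kappa s^2\|P_s\|^2\le\frac12 .
\]
Then $t_0+s\ge(1-o(1))t_\gamma$ uniformly in $\varepsilon$, and $\varepsilon s\le1$. By the Markov property, we may represent the evolution after time $t_0$ as a fresh cascade from $A=\cC_v(t_0)$. Write $X=X_A(s)$, with $X=A$ if $s=0$.

Let $\cG_v$ be the event that $\Sigma$ and $|\cC_A(s)\setminus X|$ are both at most $(\log n)/20$. By \eqref{eq:trunc} and Markov's inequality, $\Prob_v(\cG_v^c)\le40/\log\log n$. On $\cG_v\cap\cG_v'$ we have $|A|\le(\log n)/20$ and
\[
\varepsilon|\Xi\cap\Xi'|\le\tfrac{3}{20}\log n+\varepsilon s|X\cap X'| .
\]
Lemma~\ref{lem:moments}(b) with $\eta=\varepsilon s$ now verifies the hypothesis of Lemma~\ref{lem:converse}.
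\end{proof}

\subsection{An upper bound}

Define $\gamma_*:=2(\sqrt{1+\lambda}-1)$. We say that $G$ satisfies (RD) if
\begin{equation}\tag{RD}
\lim_{t\to\infty}t^{-1}\log\Omega(t)=\gamma .
\end{equation}
Section~\ref{sec:apps} shows that this follows from the rapid decay property of groups.

\begin{theorem}\label{thm:upper}
Let $g=\gamma_*$, or let $g=\gamma$ and assume (RD). Suppose $R\ge32k\,t_g$ and fix $\delta\in(0,1)$. For large $n$ there is an estimator that stops at a deterministic time $T\le(1+\delta)t_g$ and satisfies $\min_{v\in V_n}\Prob_v(S_v(T))\to1$ as $n\to\infty$. The convergence is uniform over candidate sets and signal laws satisfying \eqref{eq:signal}.
\end{theorem}

The estimator guesses the whole infected set at an earlier time, predicts the current infections from that guess, and correlates the prediction with the signals. It succeeds once the evidence for a correct guess exceeds the logarithm of the number of guesses. We start with the test for a single prediction. For a nonzero summable $w:V\to[0,1]$, say that a set $A$ \emph{matches} $w$ if $\ip{w}{A}\ge\|w\|^2/2$.

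\begin{lemma}\label{lem:test}
Let $\psi$ be $\min\{\cL-1,2B\}$ minus its $Q_0$-mean. Say that $w$ \emph{fires} at time $t$ if $\sum_xw(x)\psi(y_x(t))\ge\varepsilon\|w\|^2/8$. There is $c=c(B)>0$ such that, conditionally on the cascade:
\begin{itemize}
\item[(a)] if no vertex in the support of $w$ is infected at time $t$, then $w$ fires with probability at most $e^{-c\varepsilon\|w\|^2}$;
\item[(b)] if the infected set at time $t$ matches $w$, then $w$ fails to fire with probability at most $1/(c\varepsilon\|w\|^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|\psi|\le2B+1$ and $\E_{Q_0}\psi^2\le\varepsilon$. Hence $\E_{Q_0}e^{a\psi}\le e^{a^2\varepsilon}$ for $0\le a\le1/(2B+1)$, and a Chernoff bound gives (a). By \eqref{eq:signal},
\[
\E_{Q_1}\psi=\E_{Q_0}[(\cL-1)\psi]\ge\varepsilon-\E_{Q_0}[(\cL-1)^2;\ \cL-1>2B]\ge\varepsilon/2 .
\]
Also $\E_{Q_1}\psi^2\le\varepsilon+(2B+1)\E_{Q_0}|(\cL-1)\psi|\le(2B+2)\varepsilon$. Chebyshev's inequality gives (b).
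\end{proof}

The next lemma explains the square root in $\gamma_*$. Its first inequality is an equality for the passage time along a single path, which is why trees turn out to be extremal.

\begin{lemma}\label{lem:hit}
Let $\mathcal A$ be a nonempty family of finite vertex sets that is closed under taking finite supersets. Let $H$ be the first time at which a cascade, started from a fixed finite nonempty set, belongs to $\mathcal A$. For $\mu>0$ and $t>0$,
\begin{gather}
\big(\E e^{-(\sqrt{1+\mu}-1)H}\big)^2\ge\E e^{-\mu H},\label{eq:sqrt}\\
\Prob(H\le t)\,\Prob\big(H\ge(1+\mu)^2t\big)\le e^{-\mu^2t}.\label{eq:boost}
\end{gather}
\end{lemma}

\begin{proof}
Let $h(A)\in(0,1]$ be the value of $\E e^{-\mu H}$ when the cascade starts from $A$. It is increasing in $A$. For an edge $e$ in the boundary $\partial A$, let $A+e$ be the set obtained by adding its outer endpoint, and put $x_e:=h(A+e)/h(A)-1\ge0$. If $A\notin\mathcal A$, conditioning on the first jump gives $\sum_ex_e=\mu$.

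Set $\theta:=\sqrt{1+\mu}-1$ and $\theta':=\mu/(1+\mu)<1$. The functions $\sqrt{1+x}-1$ and $x/(1+x)$ are concave and vanish at zero, so they are subadditive. Therefore
\[
\sum_{e\in\partial A}\sqrt{h(A+e)}\ge(|\partial A|+\theta)\sqrt{h(A)},\qquad
\sum_{e\in\partial A}\frac1{h(A+e)}\le\frac{|\partial A|-\theta'}{h(A)} .
\]
Thus, evaluated at the jump times and stopped at $H$, the process $e^{-\theta t}\sqrt{h(\cC(t))}$ is a bounded submartingale, and $e^{\theta't}/h(\cC(t))$ is a nonnegative supermartingale. The time $H$ is reached after finitely many jumps almost surely, and $h=1$ on $\mathcal A$.

Bounded convergence gives \eqref{eq:sqrt}. Fatou's lemma gives
\[
\E e^{\theta'H}\le1/\E e^{-\mu H}\le e^{\mu t}/\Prob(H\le t),
\]
and \eqref{eq:boost} follows from Markov's inequality.
\end{proof}

The main step is to show that the predictions made from many infected vertices add up, even though cycles allow their descendants to collide. Write $p_A(x):=\Prob(x\in\cC_A(s))$.

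\begin{lemma}\label{lem:spread}
Let $g$ be as in Theorem~\ref{thm:upper}. There is a constant $C_G$, depending only on $G$, with the following property. Fix an integer $I$ and let the integer $L$ tend to infinity. For each $t_0\in\{L,2L,\dots,IL\}$ and each integer $1\le s\le IL$, there is $\rho:V\to[0,1]$ such that
\[
\E\ip{\rho}{\cC_o(t_0)}\ge e^{\lambda t_0-o(L)},\qquad
\|p_A\|^2\ge e^{gs-C_GL}\ip{\rho}{A}\quad\text{for all finite }A .
\]
The $o(L)$ term is uniform in $t_0$ and $s$.
\end{lemma}

\begin{proof}
Suppose first that (RD) holds and $g=\gamma$. Take $\rho\equiv1$. Since $P_s(u,x)\le p_A(x)$ for $u\in A$,
\[
|A|\,\Omega(s)\le\sum_xp_A(x)(P_s\mathbf 1_A)(x)\le\|p_A\|\,\|P_s\|\sqrt{|A|} .
\]
Hence $\|p_A\|^2\ge|A|\,\Omega(s)^2/\|P_s\|^2\ge|A|e^{\gamma s-o(L)}$.

Now let $g=\gamma_*$ and $\theta=g/2$. Consider the stochastic kernel $\pi:=P_L/M(L)$. A \emph{chain} of length $j$ is a sequence $(z_0,\dots,z_j)$ with $z_0=o$, and its \emph{mass} is $\prod_{a=1}^j\pi(z_{a-1},z_a)$. For each length and endpoint, select a chain of maximal mass. Do this recursively in the length, so that prefixes of selected chains are selected.

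\emph{Step 1: for fixed $J$, the selected chains of length $J$ have total mass $e^{-o(L)}$.}
For $q\in[1/2,1)$ let $Z_q(t):=\sum_zP_t(o,z)^q$. This is finite by the path count, and submultiplicative by \eqref{eq:mult}. So $Z_q(t)=e^{(\Lambda_q+o(1))t}$ for some $\Lambda_q\ge\lambda$.

Let $m_z$ be the maximum of $\prod_aP_L(z_{a-1},z_a)$ over chains of length $J$ ending at $z$, and let $r_z$ be the sum of the $q$-th powers of these products. Then $\sum_zr_z=Z_q(L)^J$, and $P_{JL}(o,z)\le m_z^{1-q}r_z$ by \eqref{eq:mult}. H\"older's inequality gives
\[
Z_q(JL)\le\Big(\sum_zm_z^q\Big)^{1-q}Z_q(L)^{Jq}.
\]
Thus $\sum_zm_z^q\ge e^{(\Lambda_q-o(1))JL}\ge e^{(\lambda-o(1))JL}$ for each fixed $q$. A second application of H\"older's inequality gives
\[
\sum_zm_z^q\le\Big(\sum_zm_z\Big)^{2q-1}\Big(\sum_zm_z^{1/2}\Big)^{2-2q},
\qquad\text{where }\sum_zm_z^{1/2}\le Z_{1/2}(1)^{JL}.
\]
Letting $L\to\infty$ and then $q\to1$ shows that $\sum_zm_z\ge e^{(\lambda-o(1))JL}$. Dividing by $M(L)^J$ completes this step.

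\emph{Step 2: changing the duration of a step.}
Call $(x,y)$ \emph{typical} if $d(x,y)\ge c_1L$ and $\pi(x,y)\ge e^{-C_1L}$. By \eqref{eq:long}, a $\pi$-step is atypical with probability at most
\[
k^{c_1L+1}e^{-\lambda L}+k^{\kappa L+1}e^{-C_1L}+e^{-\kappa L}.
\]
Choose $c_1$ and $C_1$, depending only on $G$, so that this is exponentially small in $L$.

For a typical pair, \eqref{eq:sqrt} with $\mu=\lambda$ gives
\[
\big(\E e^{-\theta\tau(x,y)}\big)^2\ge e^{-\lambda L}P_L(x,y)\ge\pi(x,y)\ge e^{-C_1L}.
\]
On the other hand, for an integer $C_2>C_1/\theta$,
\[
\E e^{-\theta\tau(x,y)}\le\sum_{\sigma=1}^{C_2L}e^{-\theta(\sigma-1)}P_\sigma(x,y)+e^{-\theta C_2L}.
\]
The last term is negligible. For large $L$ there is therefore an integer $\sigma=\sigma(x,y)\le C_2L$ with
\begin{equation}\label{eq:retime}
P_\sigma(x,y)^2\ge L^{-3}e^{g\sigma}\pi(x,y).
\end{equation}
In particular $P_\sigma(x,y)\ge e^{-C_1L}$. Since $P_\sigma(x,y)\le\sum_{r\ge c_1L}(ek\sigma/r)^r$, this forces $\sigma\ge c_2L$ for some $c_2=c_2(G)>0$.

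\emph{Step 3: constructing $\rho$.}
Let $i=t_0/L$ and $J=I+\lceil I/c_2\rceil+1$. By Steps 1 and 2, the selected chains of length $J$ with only typical steps have total mass $e^{-o(L)}$. For each such chain, let $j\ge i$ be the largest index with $\sum_{a=i+1}^j\sigma(z_{a-1},z_a)\le s$. Then $j<J$, and this sum is at least $s-C_2L$.

Some value of $j$ accounts for mass $e^{-o(L)}$. Fix it, and let $\mathcal S$ be the set of the corresponding prefixes of length $j$. Because $\pi$ is stochastic, $\mathcal S$ also has mass $e^{-o(L)}$. Its members are selected chains, so they have distinct endpoints, and members with the same $z_i$ have the same first $i$ steps. Define
\[
\rho(u):=\sum_{z\in\mathcal S:\ z_i=u}\ \prod_{a=i+1}^j\pi(z_{a-1},z_a)\le1 .
\]
The lower bound in \eqref{eq:mult} gives $\sum_uP_{t_0}(o,u)\rho(u)\ge M(L)^i\,\mathrm{mass}(\mathcal S)\ge e^{\lambda t_0-o(L)}$. Since the endpoints are distinct, \eqref{eq:mult} and \eqref{eq:retime} give
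\[
\|p_A\|^2\ge\sum_{z\in\mathcal S:\ z_i\in A}P_s(z_i,z_j)^2\ge L^{-3J}e^{g(s-C_2L)}\ip{\rho}{A}.
\]
The lemma follows with $C_G=gC_2+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a small $\zeta>0$ and put $L=\lceil\zeta t_g\rceil$. Let $t_0$ be the least multiple of $L$ that is at least $\lambda^{-1}\log\log n$, and set
\[
s:=\Big\lceil\frac{\log(1/\varepsilon)+(C_G+3)L}{g}\Big\rceil,\qquad T:=t_0+s+L .
\]
If $\zeta$ is small enough, then $T\le(1+\delta)t_g$ for large $n$, and so $2\kappa T\le R$. Lemma~\ref{lem:spread} applies with an $I$ depending only on $\zeta$ and $G$. Let $\rho$ be the function it provides.

For finite $A$ put $w_A(x):=\Prob(x\in X_A(s))$. Since $w_A=1$ on $A$, \eqref{eq:trunc} gives $\|p_A-w_A\|^2\le|A|\le\|w_A\|^2$. Hence $\sqrt{\Omega(s)}\le\|p_A\|\le2\|w_A\|$. The variable $\ip{w_A}{X_A(s)}$ has mean $\|w_A\|^2$. By Lemma~\ref{lem:moments}(a) and Cauchy--Schwarz, its second moment is at most $2(1+\kappa s)\|w_A\|^4$. The Paley--Zygmund inequality then gives
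\begin{equation}\label{eq:match}
\Prob(\cC_A(s)\text{ matches }w_A)\ge\frac1{8(1+\kappa s)} .
\end{equation}

Call a connected set $A$ \emph{admissible} if
\[
o\in A\subseteq\cN_o(\kappa t_0),\qquad |A|\le e^{\lambda t_0+L},\qquad \ip{\rho}{A}\ge e^{\lambda t_0-L}.
\]
Let $\cW$ be the set of vectors $w_A$ with $A$ admissible. They are supported in $\cN_o(\kappa T)$. By Lemma~\ref{lem:spread} and the count of connected sets,
\begin{equation}\label{eq:budget}
\min_{w\in\cW}\varepsilon\|w\|^2\ge\tfrac14e^{\lambda t_0+2L},\qquad
\log(n|\cW|)\le(1+2\log k)e^{\lambda t_0+L}.
\end{equation}

The variable $\ip{\rho}{X_o(t_0)}$ has mean at least $e^{\lambda t_0-o(L)}$, by Lemma~\ref{lem:spread} and \eqref{eq:trunc}. Its second moment is at most $(1+\kappa t_0)M(t_0)^2$, by Lemma~\ref{lem:moments}(a). It therefore exceeds $e^{\lambda t_0-L}$ with probability $e^{-o(L)}$. The other two conditions for admissibility of $\cC_o(t_0)$ fail with probability exponentially small in $L$, by \eqref{eq:long} and Markov's inequality.

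It follows from \eqref{eq:match} and the Markov property that $\cC_o(t_0+s)$ matches a member of $\cW$ with probability $e^{-o(L)}$. Matching a member of $\cW$ is preserved under taking supersets, and $T/(t_0+s)\ge1+1/(2I)$. So \eqref{eq:boost} shows that $\cC_o(T)$ matches a member of $\cW$ with probability tending to one.

For each $u\in V_n$, move $\cW$ by an automorphism taking $o$ to $u$. At time $T$, output any candidate for which one of its vectors fires, or an arbitrary candidate if there is none. The source $v$ qualifies with probability tending to one, by Lemma~\ref{lem:test}(b). With probability at least $1-e^{-\kappa T}$ we have $\cC_v(T)\subseteq\cN_v(\kappa T)$, and then the vectors of candidates with $d(u,v)>2\kappa T$ read only $Q_0$ signals. By Lemma~\ref{lem:test}(a) and \eqref{eq:budget}, the probability that any of these vectors fires tends to zero.
\end{proof}

\section{Applications to regular trees and other networks}\label{sec:apps}

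\subsection{Regular trees}

On a tree, we can replace the $o(t_g)$ errors by constants. We can also use a confidence radius that depends on neither $n$ nor $\varepsilon$. Define
\[
t_\star:=\frac{\log\log n}{k-2}+\frac{\log(1/\varepsilon)+\frac12\log\log(1/\varepsilon)}{2\sqrt{k-1}-2},
\]
\[
N_\star:=e^{(k-2)t_\star}=\bigg(\frac{\sqrt{\log(1/\varepsilon)}}{\varepsilon}\bigg)^{(1+\sqrt{k-1})/2}\log n .
\]

\begin{theorem}\label{thm:tree}
Let $G$ be the $k$-regular tree with $k\ge3$, fix $\alpha\in(0,1/2)$, and assume \eqref{eq:signal}. There is $C=C(k,\alpha,B)$ such that the following hold for every $V_n$, whenever $n\ge C$, $\varepsilon\le1/C$, $R\ge C$ and $|\cN_o(R)|\le\sqrt n$.
\begin{itemize}
\item[(a)] Every estimator satisfies
\[
\frac1n\sum_{v\in V_n}\Prob_v\Big(d(D(T),v)\le R,\ \text{and either }T\le t_\star-C\text{ or }|\cC_v(T)|\le N_\star/C\Big)\le\alpha .
\]
\item[(b)] Some estimator stops at a deterministic time $T\le t_\star+C$, and has $\Prob_v(S_v(T))\ge1-\alpha$ and $\E_v|\cC_v(T)|\le CN_\star$ for every $v\in V_n$.
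\end{itemize}
In particular, $|T^*(V_n,R,\alpha)-t_\star|\le C$.
\end{theorem}

Put $b:=k-1$ and $\theta:=\sqrt b-1$, and let $\Gamma_r$ be a sum of $r$ independent $\mathrm{Exp}(1)$ variables. Since $\Prob(\Gamma_r\le t)=\Prob(\mathrm{Poisson}(t)\ge r)$, for each fixed $\nu>1$ we have
\begin{equation}\label{eq:poisson}
\sum_{r\ge0}\nu^r\,\Prob(\Gamma_r\le t)\asymp e^{(\nu-1)t}.
\end{equation}
Thus $\lambda=k-2$ and $M(t)\asymp e^{\lambda t}$.

We first sharpen Lemma~\ref{lem:moments}(b). Take a rooted tree in which every vertex has $b$ children, and let $\tau,\tau'$ be passage times from the root for two independent sets of weights. Define
\[
Y(a,a'):=\#\{x:\tau(x)\le a,\ \tau'(x)\le a'\},\qquad W(a,a'):=\sum_{i\ge0}Y(a-i,a'-i).
\]
Let $F(z):=e^{\theta z}/\sqrt{1+z}$ for $z\ge0$, and $F(z):=0$ for $z<0$. For $r\ge0$,
\begin{equation}\label{eq:F}
F(z-r)\le\sqrt{1+r}\,e^{-\theta r}F(z).
\end{equation}

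\begin{lemma}\label{lem:tree}
There is $c_0=c_0(k)>0$ such that, for all $s\ge0$,
\[
\E Y(s,s)\ge c_0F(2s),\qquad \E\exp\big(c_0W(s,s)/F(2s)\big)\le e .
\]
\end{lemma}

\begin{proof}
Let $f_x$ be the Poisson mass function with mean $x$. For $a\ge0$,
\[
b^{r/2}\,\Prob(\Gamma_r\le a)=e^{\theta a}\sum_{i\ge0}b^{-i/2}f_{\sqrt b\,a}(r+i).
\]
Both $\max_rf_x(r)$ and $\sum_rf_x(r)^2$ are of order $(1+x)^{-1/2}$. Now
\[
\E Y(a,a')=\sum_{r\ge0}b^r\,\Prob(\Gamma_r\le a)\,\Prob(\Gamma_r\le a').
\]
Keeping only $i=0$ gives the first claim. Bounding the factor with the larger time by its maximum over $r$, and summing the other factor, gives $\E Y(a,a')=O(F(a+a'))$. By \eqref{eq:F}, it follows that $\E W(a,a')\le C_0F(a+a')$ for some $C_0=C_0(k)$.

Let $\eta=c_0/F(2s)$. Let $W_h$ be the part of $W$ that comes from vertices of depth less than $h$, and put $u_h:=\log\E e^{\eta W_h}$. We show by induction on $h$ that
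\begin{equation}\label{eq:induct}
u_h(a,a')\le2C_0\eta F(a+a')\qquad\text{for }a,a'\le s .
\end{equation}
By \eqref{eq:F}, the right side is at most a constant times $c_0$, so we may assume that it is at most one. We have $u_0=0$. Suppose \eqref{eq:induct} holds for all indices up to $h$. Let $\xi,\xi'$ be independent $\mathrm{Exp}(1)$ variables. Decomposing at the root,
\begin{align*}
u_{h+1}(a,a')&=\eta W_1(a,a')+b\log\E e^{u_h(a-\xi,a'-\xi')}\\
&\le\eta W_1(a,a')+b\,\E\big[(u_h+u_h^2)(a-\xi,a'-\xi')\big].
\end{align*}
Iterate the linear term down to $u_0$, and bound the quadratic terms by \eqref{eq:induct} and \eqref{eq:F}. This gives
\[
u_{h+1}(a,a')\le\eta\,\E W(a,a')+\big(2C_0\eta F(a+a')\big)^2\sum_{r\ge1}b^r\,\E\big[(1+\Gamma_{2r})e^{-2\theta\Gamma_{2r}}\big].
\]
The series is at most $\sum_r(1+2r)b^r(1+2\theta)^{-2r}$, which is finite because $b=(1+\theta)^2$. So \eqref{eq:induct} holds for $h+1$ if $c_0$ is small enough. Monotone convergence finishes the proof.
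\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $s$ be the largest integer with $\varepsilon F(2s)\le c_0$. Then $\varepsilon F(2s)\asymp1$, and therefore
\[
s=t_\star-\lambda^{-1}\log\log n+O(1),\qquad \varepsilon s=O(1),\qquad \E e^{\varepsilon W(s,s)}\le e .
\]

A \emph{branch} at $u$ is a component of $G-u$. Let $\cB$ be a branch at the source $v$. The time needed to infect $m$ vertices of $\cB\cup\{v\}$ is a sum of independent exponential variables with rates $1,1+\lambda,\dots,1+\lambda(m-2)$. Their variances are summable, so this time differs from $\lambda^{-1}\log m$ by an amount that is almost surely bounded in $m$. Hence there is $\omega=\omega(k,\alpha)\in(0,1)$ such that, with probability at least $1-\alpha/4$,
\begin{equation}\label{eq:growth}
|\cC_v(t)\cap(\cB\cup\{v\})|\ge\omega e^{\lambda t}\quad\text{for all $t\ge0$ and all branches $\cB$ at $v$.}
\end{equation}

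\emph{Lower bound.} We use the notation of Lemma~\ref{lem:converse}. The complement of $A=\cC_v(t_0)$ consists of at most $k|A|$ subtrees. Given $\cH$, their contributions to $|\Xi\cap\Xi'|$ are independent, and each is stochastically dominated by $W(s,s)$. The vertices of $A$ contribute $\Sigma+s|A|$. Thus
\[
\E_v[e^{\varepsilon|\Xi\cap\Xi'|}\mid\cH]\le\exp(\varepsilon\Sigma+\varepsilon s|A|+k|A|)\le e^{C_3\Sigma}
\]
for a constant $C_3$. Let $\cG_v:=\{C_3\Sigma\le\frac14\log n\}$. Since $\E\Sigma=O(e^{\lambda t_0})$, we can choose $t_0=\lambda^{-1}\log\log n-O(1)$ so that $\Prob_v(\cG_v^c)\le\alpha/4$. Lemma~\ref{lem:converse} bounds the average probability of success by time $t_0+s$ by $\alpha/4+n^{-1/8}$. On the event \eqref{eq:growth}, stopping with fewer than $\omega e^{\lambda(t_0+s)}$ infections implies $T\le t_0+s$. This proves (a).

\emph{The estimator.} Let $s':=s+K$ for a large integer $K$, and let $m_j:=\lceil\omega e^{\lambda j}\rceil$. Fix a candidate $u$, a branch $\cB$ at $u$ and an integer $j\ge1$. Consider all connected sets $A$ of size $m_j$ with $u\in A\subseteq(\cB\cup\{u\})\cap\cN_u(\kappa j)$. For each one, put
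\[
w_A(x):=\Prob(\Gamma_{d(x,A)}\le s')\quad\text{if }x\in\cB\text{ and }1\le d(x,A)\le\kappa s',
\]
and $w_A(x):=0$ otherwise. The branch \emph{passes level} $j$ if one of these vectors fires at time $j+s'$.

The set $\cB\setminus A$ consists of $1+\lambda(m_j-1)\ge m_j$ subtrees. By \eqref{eq:long} and Lemma~\ref{lem:tree}, when $K$ is large each subtree contributes at least
\[
\big(\E Y(s',s')-2\big)/b\ge c_0F(2s')/(2b)
\]
to $\|w_A\|^2$. By \eqref{eq:F}, $\varepsilon F(2s')\to\infty$ as $K\to\infty$, uniformly in $\varepsilon$. Lemma~\ref{lem:test}(a) and a union bound over at most $k^{2m_j}$ sets therefore allow us to fix $K=K(k,B)$ so that $\varepsilon\|w_A\|^2\ge m_j$ and
\begin{equation}\label{eq:null}
\Prob_\infty(\cB\text{ passes level }j)\le e^{-4m_j}.
\end{equation}

Let $j_0$ be a large constant, and let $J$ be the least $j\ge j_0$ with $m_j\ge\log n$. At time $T:=J+s'=t_\star+O(1)$, output a candidate all of whose branches pass all the levels $j_0,\dots,J$. If there is none, output an arbitrary candidate. Note that $\E_v|\cC_v(T)|=M(T)=O(N_\star)$.

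\emph{The source passes.} Fix a branch $\cB$ at $v$. Let $A$ consist of the first $m_j$ infected vertices of $\cB\cup\{v\}$, and let $H$ be the time at which the last of them is infected. By the strong Markov property, given $A$, the variable $\ip{w_A}{\cC_v(H+s')}$ is a sum of i.i.d.\ terms, one for each subtree, and its mean is $\|w_A\|^2$. Each term is a conditional expectation of an overlap that is dominated by $Y(s',s')$. By Jensen's inequality and Lemma~\ref{lem:tree}, its second moment is $O(F(2s')^2)$. Chebyshev's inequality shows that $\cC_v(H+s')$ matches $w_A$ with probability $1-O(1/m_j)$.

On the event \eqref{eq:growth} we have $H\le j$. Also $\cC_v(j)\subseteq\cN_v(\kappa j)$ except with probability $e^{-\kappa j}$. By Lemma~\ref{lem:test}(b), the source fails some test with probability at most
\[
\alpha/4+\sum_{j\ge j_0}O(1/m_j+e^{-\kappa j}).
\]
We fix $j_0$ so that this is at most $\alpha/2$.

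\emph{Distant candidates fail.} By the path count, except with probability $\sum_{r>R}e^{-r}$, every $u$ with $d(u,v)>R$ has $\tau(v,u)\ge d(u,v)/\kappa$. Fix a candidate $u$ with $r=d(u,v)>R$, and a branch $\cB$ at $u$ that does not contain $v$. Let $j:=\min\{J,\lfloor r/\kappa\rfloor-K\}$, which is at least $j_0$ when $R$ is large.

Condition on a value $\tau(v,u)\ge r/\kappa\ge j+K$. At time $j+s'$, the cascade has been running in $\cB$ for a time of at most $s$. The signals from $\cB$ at that time therefore have a density with respect to $\Prob_\infty$ whose second moment is at most $\E e^{\varepsilon Y(s,s)}\le e$. By Cauchy--Schwarz and \eqref{eq:null}, $\cB$ passes level $j$ with conditional probability at most $2e^{-2m_j}$.

Summing over $u$, the probability that some candidate at distance more than $R$ passes all its tests is at most
\[
\frac2n+\sum_{r>R}\Big(e^{-r}+2k^r\exp\big(-2\omega e^{\lambda(r/\kappa-K-1)}\big)\Big).
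\]
This is at most $\alpha/2$ once $n$ and $R$ exceed a constant, which proves (b).
\end{proof}

The tests above are local, so the result carries over to finite networks.

\begin{corollary}
Fix $k\ge3$. There is $c=c(k)>0$ with the following property. Let $G$ be a uniformly random $k$-regular graph on $n$ vertices, let $V_n$ be its vertex set, and suppose $\varepsilon\ge n^{-c}$. With probability tending to one, Theorem~\ref{thm:tree} holds for $G$, with the success probability in (b) averaged over $v\in V_n$.
\end{corollary}

\begin{proof}
Apply the preceding proof with $\alpha/2$ in place of $\alpha$, and let $T$ be the run time of its estimator. Call $v$ good if $\cN_v(3\kappa T)$ induces a tree. For small $c$ this ball has at most $n^{1/4}$ vertices. The standard exploration of the configuration model then shows that, with high probability, all but $o(n)$ vertices are good. A cascade from a good $v$ can be coupled with a cascade on the tree so that they agree up to time $T$ on the event $\cC_v(T)\subseteq\cN_v(\kappa T)$. This event has probability $1-o(1)$.

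For (a), intersect $\cG_v$ with this event when $v$ is good, and take $\cG_v=\emptyset$ otherwise. For (b), test only the good candidates. If the source is good, the tests of candidates within distance $2\kappa T$ of it agree with those on the tree. All other tests read only $Q_0$ signals, and \eqref{eq:null} with $j=J$ applies. Finally, counting paths and using \eqref{eq:poisson} gives $\E_v|\cC_v(T)|=O(N_\star)$ on every $k$-regular graph.
\end{proof}

\subsection{Networks with cycles}

A finitely generated group has the \emph{rapid decay} property if, for some $C$ and $a$, convolution by any function $f$ supported in the ball of radius $r$ has $\ell^2$ operator norm at most $C(1+r)^a\|f\|$. Free groups have this property \cite{Haa79}, and so do all hyperbolic groups \cite{Jol90,dlH88}.

\begin{corollary}\label{cor:rd}
Let $G$ be a Cayley graph of a group with exponential growth and rapid decay. Then (RD) holds. If $32k\,t_\gamma\le R=o(\log n)$, then as $n\to\infty$,
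\[
T^*(V_n,R,\alpha)\sim\frac{\log\log n}{\lambda}+\frac{\log(1/\varepsilon)}{\gamma}.
\]
With probability tending to one, the number of infections at that time is $(\varepsilon^{-\lambda/\gamma}\log n)^{1+o(1)}$.
\end{corollary}

\begin{proof}
The matrix $P_t$ is a convolution operator. For integer $t$, split it according to whether the distance exceeds $\kappa t$. The far part has norm at most $e^{-\kappa t}$, by \eqref{eq:long} and Schur's test. The near part has norm at most $C(1+\kappa t)^a\sqrt{\Omega(t)}$. This proves (RD), and Theorems~\ref{thm:lower} and~\ref{thm:upper} give the run time.

It remains to check that $t^{-1}\log|\cC_o(t)|\to\lambda$ in probability. The upper bound is Markov's inequality. For the lower bound, Lemma~\ref{lem:moments}(a) with $w\equiv1$ and the Paley--Zygmund inequality give $\Prob(|\cC_o(t)|\ge M(t)/4)\ge e^{-o(t)}$. Now apply \eqref{eq:boost}.
\end{proof}

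\begin{corollary}\label{cor:extremal}
Let $G$ be vertex-transitive of degree $k$ and exponential growth, and let $R\ge32k\,t_{\gamma_*}$. The source can be located within distance $R$, with probability tending to one, after an expected number of infections that is at most
\[
(\varepsilon^{-\beta}\log n)^{1+o(1)},\qquad \beta:=\frac{1+\sqrt{1+\lambda}}2 .
\]
If $G$ is not a tree, then $\beta<(1+\sqrt{k-1})/2$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}, since $\lambda/\gamma_*=\beta$. If $G$ is not a tree, every vertex lies on a cycle of some fixed length $\ell$. From any position, a non-backtracking random walk traverses such a cycle in its next $\ell$ steps with probability at least $k^{-\ell}$. So the number of self-avoiding paths of length $r$ from $o$ is $O(\nu^r)$ for some $\nu\in(1,k-1)$. By \eqref{eq:poisson}, $\lambda\le\nu-1<k-2$.
\end{proof}

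Together with Theorem~\ref{thm:tree}, this shows that the regular tree has the strictly largest exponent in this class. Because of the $o(1)$ term, Corollary~\ref{cor:extremal} guarantees a saving over the tree when $\varepsilon\le(\log n)^{-c}$ for some fixed $c>0$. It makes no such comparison for fixed $\varepsilon$.

\section{Conclusion}

We determined how weak signals delay the localization of an SI cascade on regular trees. Doubling $\log n$ costs one doubling time of the cascade, whereas halving $\varepsilon$ costs one doubling time of the overlap of two independent cascades. The same law holds to first order on Cayley graphs of exponential growth with rapid decay, for the confidence radii in Corollary~\ref{cor:rd}.

Several questions remain open. Without (RD), Theorems~\ref{thm:lower} and~\ref{thm:upper} need not match, and we do not know the exact exponent on, for example, the lamplighter group. We obtained a bounded confidence radius only on regular trees and random regular graphs. It would also be interesting to find the leading constant in $N_\star$, and to treat transmission times that are not exponential.

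\end{document}
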